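# An infeasible kernel-function method for convex *QCQPs*: doubly logarithmic upper and lower bounds on the number of dual Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex quadratically constrained quadratic programs (*QCQP*) with $m$ constraints and data of norm at most $R$, in exact real arithmetic. Let $\ell=\log(2m\log(mR/\varepsilon))$. We describe an infeasible method, based on the logarithmic kernel function, that forms $O(m^2\ell\min\{m,\ell\})$ Newton systems. It either meets the Karush–Kuhn–Tucker (*KKT*) conditions to accuracy $\varepsilon$ or shows that no *KKT* pair of norm at most $R$ exists. Neither a Slater point nor strict complementarity is needed. The work between Newton systems is independent of the number of variables, but exponential in $m$. We also prove a lower bound for deterministic methods that see the problem only through the dual function and its first two derivatives. When $\log(1/\varepsilon)$ exceeds a fixed power of $2m$, they need $\Omega(m^2\log\log(1/\varepsilon)/\log(2m))$ systems. Within this class, our dependence on $\varepsilon$ is optimal for every fixed $m$, and the exponent $2$ of $m$ cannot be lowered.

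**Keywords** Quadratically constrained quadratic programming, Infeasible methods, Kernel functions, Newton systems, Centerpoints, Lower bounds.

**AMS 2020 subject classifications** 90C20, 90C51, 90C60

## 1. Introduction

Convex quadratic constraints model bounds on energy, variance and distance, and they occur throughout engineering and statistics. When there are many variables, the main cost of solving such problems is the factorization of the Hessian of the Lagrangian. Methods are therefore compared by the number of Newton systems that they form.

After Karmarkar's work [9] on linear programming, interior-point methods (*IPM*) were soon extended to quadratic constraints. The theory of Nesterov and Nemirovskii [14] gives $O(\sqrt m)$ Newton steps per digit of accuracy for $m$ constraints. For problems with few variables, say $n$, Anstreicher [1] reduced this to $O((mn)^{1/4})$. The recent barrier of Song and Zhang [20], applied to the semidefinite form of the problem, gives $\sqrt n$ up to logarithmic factors. All these bounds are linear in $\log(1/\varepsilon)$.

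Kernel functions entered the subject through Peng, Roos and Terlaky [15] and Bai, El Ghami and Roos [2], while Roos [18] analyzed full Newton steps from infeasible points. Selamat, Laouar and Brahimi [19] combined the two approaches for convex *QCQP*. They state the bound $O(\sqrt m\log(m/\varepsilon))$ for three update rules and $O(\sqrt m\sqrt{\log(m/\varepsilon)})$ for a fourth. The last bound does not hold for the Newton steps of their algorithm, as Example 1 shows. It nevertheless raises the question of how slowly the number of Newton systems can grow with the accuracy.

For a single ball constraint, Ye [22] obtained a doubly logarithmic bound by combining geometric bisection with Newton's method. Renegar [17] obtained such a dependence for general semialgebraic problems, at a cost exponential in the number of variables. We extend Ye's bound to any number of convex quadratic constraints and nearly determine its dependence on $m$.

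The problem is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{P1}$$
where $g_i(x)=\frac12x^\top Q_ix+c_i^\top x+d_i$ for $0\le i\le m$, and $f=g_0$. For a bound $R$ on the data, put
$$L=\log(mR/\varepsilon),\qquad \ell=\log(2mL).$$
Our results, all in exact real arithmetic, are the following.

- **Upper bound (Theorem 1).** A deterministic method forms
$$O\big(\min\{\sqrt m\,L,\ m^2\ell^2,\ m^3\ell\}\big)$$
Newton systems. It finds an $\varepsilon$-accurate *KKT* point or shows that no *KKT* pair of norm at most $R$ exists. This improves the classical bound when $L\gg m^{3/2}\ell^2$, and is also below the fourth bound stated in [19] when $L\gg m^3\ell^4$.
- **Remaining work (Theorem 2).** A randomized version forms $O(m^2\ell\min\{m,\ell\})$ systems and performs $(2m\ell)^{O(m^2)}$ other operations, in expectation.
- **Lower bound (Theorem 3).** Suppose $\log(1/\varepsilon)$ exceeds a fixed power of $2m$. Every deterministic method that uses only values, gradients and Hessians of the dual function needs $\Omega(m^2\log\log(1/\varepsilon)/\log(2m))$ systems. The method of Theorem 1 belongs to this class.

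Several ingredients are borrowed. Central paths regularized by the barrier parameter are discussed in [6]. Regularizing Newton's method by the gradient norm goes back at least to [10]. Our outer loop adapts the volume and centerpoint arguments used for contraction maps in [4, 8], together with the weight halving of [11] and a determinant potential familiar from online learning. The lower bound uses a resisting oracle in the sense of [12].

Section 2 describes the method, and Section 3 gives the properties of the kernel and barrier functions. Section 4 proves the upper bounds. Section 5 contains the worst-case examples, and Section 6 concludes.

## 2. Solving convex *QCQP*

### Regularity assumptions

Norms are Euclidean or spectral unless indicated, $\|h\|_M^2=h^\top Mh$, and $e$ is the vector of ones. We take $0<\varepsilon\le1/2$ and assume:

**(A1)** $Q_0,\dots,Q_m$ are symmetric and positive semidefinite.

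**(A2)** A number $R\ge2$ is given with $\|Q_i\|,\|c_i\|,|d_i|\le R$ for all $i$.

### Lagrangian and primal–dual formulation

Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top g(x)$. A triple $(x,\lambda,s)$ with $\lambda,s\ge0$ is an *$\varepsilon$-solution* if
$$\|\nabla_x\mathcal L(x,\lambda)\|\le\varepsilon,\qquad\|g(x)+s\|\le\varepsilon,\qquad\lambda^\top s\le\varepsilon. \tag{1}$$
If this holds with $\varepsilon=0$, then $(x,\lambda)$ is a *KKT pair*. Its norm is $\max\{\|x\|,\|\lambda\|\}$.

### 2.1. Kernel function and infeasible central path

We use the logarithmic kernel
$$\psi(t)=\frac{t^2-1}{2}-\log t,\qquad\Psi(y)=\sum_{i=1}^m\psi(y_i).$$
Set $\mu=\varepsilon/(2R^2+3m)$ and $U=5mR/\mu$, so that $\log U=O(L)$. Define
$$\theta_\mu(\lambda)=\min_x\Big\{\mathcal L(x,\lambda)+\frac\mu2\|x\|^2\Big\},\qquad\Phi=-\theta_\mu+\mu\Psi .$$
Let $x(\lambda)$ attain the minimum, let $s(\lambda)=\mu\lambda-g(x(\lambda))$, and write $\Lambda=\operatorname{diag}(\lambda)$. Since $\nabla\theta_\mu(\lambda)=g(x(\lambda))$, these vectors satisfy
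$$\nabla_x\mathcal L=-\mu x,\qquad g(x)+s=\mu\lambda,\qquad\Lambda\nabla\Phi(\lambda)=\Lambda s-\mu e. \tag{2}$$

The function $-\theta_\mu$ is convex and bounded below by the affine function $-\mathcal L(0,\cdot)$. Hence $\Phi$ has a unique minimizer $\lambda^\mu>0$, whether or not (P1) is feasible. This is the point of the infeasible central path at which we aim. We call $\lambda>0$ *centered* if
$$\|\Lambda s(\lambda)-\mu e\|\le\mu/2.$$

### 2.2. Proximity measure and Newton direction

Let $H(\lambda)=\mu I+Q_0+\sum_i\lambda_iQ_i$, and let $J$ be the Jacobian of $g$ at $x(\lambda)$. Forming the *(dual) Newton system* at $\lambda$ means factorizing $H(\lambda)$ and computing $x(\lambda)$, $\theta_\mu$, $\nabla\theta_\mu$ and
$$\nabla^2\theta_\mu=-JH(\lambda)^{-1}J^\top.$$
This takes $O(n^3+mn^2+m^2n)$ operations, as does the elimination of $\Delta x$ from a primal–dual system.

Given $\bar\lambda>0$ and $\alpha>0$, we use the scaled variable $y=\bar\Lambda^{-1}\lambda$ and the functions
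$$F(y)=\Phi(\bar\Lambda y),\qquad F_\alpha(y)=F(y)/\alpha+\Psi(y).$$
The Newton direction for $F_\alpha$ is $-(\nabla^2F_\alpha)^{-1}\nabla F_\alpha$, and the proximity measure is
$$\nu_\alpha(y)=\|\nabla F_\alpha(y)\|_{\nabla^2F_\alpha(y)^{-1}}.$$

### 2.3. Algorithmic framework

Fix a sufficiently small absolute constant $\delta>0$. The letter $C$ denotes absolute constants that do not depend on $\delta$. Put
$$\eta=\delta^6/m^2,\qquad\kappa=\eta^3,\qquad T(y)=m+e^\top y,\qquad\mathcal B=[U^{-5},U^5]^m.$$
We give $\mathcal B$ the measure $d\omega=\prod_i dz_i/z_i$. The *cell* of $z\in\mathcal B$ is
$$\mathcal C(z)=\{\lambda>0:\ |\log(\lambda_i/z_i)|\le\kappa\text{ for all }i\}.$$

The method maintains a polytope $\mathcal K$ and a weight $W(z)$ for each cell. When $\mathcal C(z)\cap\mathcal K$ is nonempty, let $\pi(z)$ be its lexicographically smallest point.

By Rado's theorem [16], every finite nonzero Borel measure on $\mathbb R^m$ has a *centerpoint*. This is a point such that every closed halfspace containing it carries at least a fraction $1/(m+1)$ of the mass. If the measure is supported in $\mathcal K$, its centerpoints lie in $\mathcal K$.

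**Algorithm 1 (Part I: outer loop).** Set $\mathcal K=\mathcal B$ and $W\equiv1$, and repeat:

1. Let $\bar\lambda$ be a centerpoint of the image of $W\,d\omega$ under $\pi$.
2. If $\bar\lambda$ is centered, return $(x(\bar\lambda),\bar\lambda,s(\bar\lambda))$.
3. Obtain sets $\mathcal H$ and $\mathcal S$ from Part II, and express them in the variable $\lambda=\bar\Lambda y$.
4. Halve the weight of every cell that meets $\mathcal K\cap\mathcal H$. We say that these cells are *hit*.
5. Replace $\mathcal K$ by $\mathcal K\cap\mathcal S$, and give weight zero to the cells that miss it.

**Algorithm 1 (Part II: inner loop).** Set $y_0=e$ and $\alpha_1=\|\nabla F(e)\|/\delta$. For $j=1,2,\dots$, obtain $y_j$ from $y_{j-1}$ by one full Newton step for $F_{\alpha_j}$. Put $r_j=\|y_j-e\|$ and $M_j=\nabla^2F(y_j)$, and use the first case that applies.

**(a)** If $r_j\ge\eta$, continue Newton's method for $F_{\alpha_j}$ to a point $\hat y$ with $\nu_{\alpha_j}(\hat y)\le\kappa$. Return $\mathcal S=\mathbb R^m$ and
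$$\mathcal H=\Big\{y:\ \nabla\Psi(\hat y)^\top(y-e)\le\frac{\eta^2}{2}\Big(1-\frac{T(y)}{2m}\Big)\Big\}.$$

**(b)** If $i:=j-80\ge1$ and $r_j\le\sqrt{r_i}$, put
$$v=e-y_j,\qquad u=\alpha_i(M_j+\alpha_iI)^{-1}v,\qquad E=v^\top M_ju,\qquad a(y)=\frac{u^\top M_j(y-y_j)}{2\sqrt{\alpha_iE}}.$$
Let $w$ be the largest of $\eta,\eta^2,\eta^4,\dots$ that is at most $r_i^2$. Return
$$\mathcal H=\{y:a(y)\ge wT(y)\},\qquad\mathcal S=\{y:|a(y)|\le w^2T(y)\}.$$

**(c)** Otherwise set $\alpha_{j+1}=\alpha_jr_j/\delta$ and continue.

**Remarks on the algorithm.** Case (a) gives information about the orders of magnitude of the multipliers. Case (b) doubles the number of known digits in a linear relation among them. The weights let us account for both kinds of progress in one quantity.

## 3. Theoretical properties of the kernel and barrier functions

**Lemma 1.** *If $r=\|y-e\|\le1/2$, then $I\preceq\nabla^2\Psi(y)\preceq5I$ and*
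$$\tfrac12r^2\le\Psi(y)\le3r^2,\qquad r\le\|\nabla\Psi(y)\|\le3r,$$
$$\nabla\Psi(y)^\top(y-e)\ge r^2,\qquad\|\nabla\Psi(y)-2(y-e)\|\le2r^2.$$

*Proof.* Use $\psi''(t)=1+t^{-2}$ and $\psi'(t)=(t-1)(1+1/t)=2(t-1)-(t-1)^2/t$. □

**Lemma 2.** *Let $G$ be any of $-\theta_\mu,\Psi,F,F_\alpha$. For $y>0$ and $y+h>0$, let $t_-$ and $t_+$ be the smallest and largest of $1,\,1+h_1/y_1,\dots,1+h_m/y_m$. Then*
$$\frac{\|h\|^2_{\nabla^2G(y)}}{2t_+}\le G(y+h)-G(y)-\nabla G(y)^\top h\le\frac{\|h\|^2_{\nabla^2G(y)}}{2t_-}. \tag{3}$$

*Proof.* At $x(\lambda)$, the regularized Lagrangian with multiplier $\lambda+h$ has gradient $J^\top h$ and Hessian $H(\lambda+h)$. Minimizing this quadratic gives
$$\theta_\mu(\lambda+h)=\theta_\mu(\lambda)+h^\top g(x(\lambda))-\tfrac12h^\top JH(\lambda+h)^{-1}J^\top h.$$
Since $t_-H(\lambda)\preceq H(\lambda+h)\preceq t_+H(\lambda)$, inequality (3) holds for $-\theta_\mu$.

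It is immediate for convex quadratics. For $-\log$ it follows from $t-\log(1+t)=\int_0^t\tau(1+\tau)^{-1}d\tau$. Positive combinations and positive diagonal scalings preserve (3). □

**Lemma 3.** *Let $p$ minimize $F_\alpha$, and suppose $\nu=\nu_\alpha(y)\le1/10$. The full Newton step gives a point $y^+>0$, and*
$$\nu_\alpha(y^+)\le3\nu^2,\qquad\|y-p\|_{\nabla^2F_\alpha(y)}\le2\nu,\qquad\nu^2/3\le F_\alpha(y)-F_\alpha(p)\le\nu^2 .$$

*Proof.* Replace $h$ by $th$ in (3) and let $t\to0$. This gives
$$|D^3G[h,h,h]|\le3\max_i|h_i/y_i|\,D^2G[h,h]. \tag{4}$$
As $D^2F_\alpha[h,h]\ge\sum_i(h_i/y_i)^2$, the function $\frac94F_\alpha$ is standard self-concordant, with Newton decrement $\tilde\nu=\frac32\nu$.

We apply [13, Theorems 4.1.13 and 4.1.14]. For such a function, the next decrement is at most $\tilde\nu^2/(1-\tilde\nu)^2$, and the local distance to the minimizer is at most $\tilde\nu/(1-\tilde\nu)$. The optimality gap lies between $\tilde\nu-\log(1+\tilde\nu)$ and $-\tilde\nu-\log(1-\tilde\nu)$. The stated bounds follow. □

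Since $\nabla^2F_\alpha\succeq I$, we also have $\|y-p\|\le2\nu$ and $\|y^+-y\|\le\nu$.

**Lemma 4.**

1. *If a KKT pair of norm at most $R$ exists and $\lambda$ is centered, then $(x(\lambda),\lambda,s(\lambda))$ is an $\varepsilon$-solution.*
2. *If $\lambda>0$ and $\lambda^\top s(\lambda)\le m\mu$, then $\|x(\lambda)\|,\|\lambda\|\le U$. Moreover, $\lambda^\mu\in[U^{-4},U]^m$.*

*Proof.* Write $x=x(\lambda)$ and $s=s(\lambda)$. For every $x'$,
$$f(x)+\tfrac\mu2\|x\|^2+\mu\|\lambda\|^2-\lambda^\top s\le\mathcal L(x',\lambda)+\tfrac\mu2\|x'\|^2. \tag{5}$$

1. Let $(x^\star,\lambda^\star)$ be the pair. We have $s>0$ and $\lambda^\top s\le\frac32m\mu$. Thus $g(x)\le\mu\lambda$, and
$$f(x)\ge f(x^\star)-\lambda^{\star\top}g(x)\ge f(x^\star)-\tfrac\mu2(R^2+\|\lambda\|^2).$$
Taking $x'=x^\star$ in (5) gives $\|x\|^2+\|\lambda\|^2\le2R^2+3m$. Now (1) follows from (2).

2. Take $x'=0$ and let $b^2=\|x\|^2+\|\lambda\|^2$. Then $\frac\mu2b^2\le m\mu+\sqrt{m+1}\,Rb$, so $b\le U$. At $\lambda^\mu$ this implies $s_i\le U^3$, and hence $\lambda_i^\mu=\mu/s_i\ge U^{-4}$. □

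## 4. Analysis of complexity

In Lemmas 5–8 we fix a point $\bar\lambda\in\mathcal B$ that is not centered. We write $F_j,\nu_j$ for $F_{\alpha_j},\nu_{\alpha_j}$. Let $p_j$ minimize $F_j$, and put $\rho_j=\|p_j-e\|>0$.

The numbers $\alpha_j$ decrease. Comparing the minimizers of two of the functions $F_j$ shows that $F(p_j)$ is nonincreasing and $\Psi(p_j)$ is nondecreasing in $j$.

### 4.1. The step size

One full step is enough after each update of $\alpha$, however large the update is.

**Lemma 5.** *For every index $j$ reached by the inner loop,*
$$\nu_j(y_j)\le\rho_j/100,\qquad|r_j-\rho_j|\le\rho_j/50,\qquad r_j\le5\delta,\qquad r_i\le3r_j\quad(i\le j).$$

*Proof.* We show by induction that
$$\nu_j(y_{j-1})\le4\delta,\qquad F_j(y_{j-1})-F_j(p_j)\le C\delta\rho_j. \tag{6}$$
Given (6), Lemma 3 yields $\nu_j(y_j)\le9C\delta\rho_j\le\rho_j/100$, and then the second assertion. The third holds because $\|y_{j-1}-e\|<\eta$. The fourth follows from Lemma 1 and the monotonicity of $\Psi(p_j)$. Lemmas 1 and 3 also give
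$$|F(y_j)-F(p_j)|\le C\alpha_j\rho_j^2\le\alpha_j. \tag{7}$$

For $j=1$, (6) follows from $\|\nabla F_1(e)\|=\delta$ and convexity. For the inductive step put $t=\delta/r_j\ge1$. Then $F_{j+1}=tF_j-(t-1)\Psi$ and $\nabla^2F_{j+1}\succeq\nabla^2F_j\succeq I$. Therefore
$$\nu_{j+1}(y_j)\le t\,(\nu_j(y_j)+3r_j)\le4\delta.$$
It follows that $\rho_{j+1}\le9\delta$, and so $\rho_j\le3\rho_{j+1}$ by Lemma 1.

Since $\nabla F(p_j)=-\alpha_j\nabla\Psi(p_j)$, convexity gives
$$F(p_j)-F(p_{j+1})\le3\alpha_j\rho_j(\rho_j+\rho_{j+1}).$$
Together with (7), this yields
$$F_{j+1}(y_j)-F_{j+1}(p_{j+1})\le Ct\rho_j\rho_{j+1}+\Psi(y_j)\le C\delta\rho_{j+1}.$$
The constant here does not depend on the constant in the induction hypothesis. □

**Lemma 6.**

1. *If $\|h\|\le1/4$, then $F(y_j+h)\le F(y_j)+C(\|h\|_{M_j}^2+\alpha_j)$.*
2. *If $y_j+h>0$ and $F(y_j+h)\le F(y_j)+\alpha_j$, then $\|h\|_{M_j}\le C\sqrt{\alpha_j}\,(1+\|h\|)$.*

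*Proof.* We have $\nabla F=\alpha_j(\nabla F_j-\nabla\Psi)$. By Lemmas 1 and 5,
$$|\nabla F(y_j)^\top h|\le\sqrt{\alpha_j}\,\|h\|_{M_j}+\alpha_j\|h\|.$$
Part 1 follows from (3) with $t_-\ge1/2$. For part 2, put $\tau=1+2\|h\|\ge t_+$. Then (3) gives
$$\frac{\|h\|_{M_j}^2}{2\tau}\le\alpha_j\tau+\sqrt{\alpha_j}\,\|h\|_{M_j},$$
and we solve this quadratic inequality. □

### 4.2. Theoretical number of iterations

#### 4.2.1. Inner iterations

**Lemma 7.** *The inner loop forms $O(\min\{m,\ell\})$ Newton systems. Over the whole algorithm, $w$ takes $O(\ell)$ different values.*

*Proof.* On $\mathcal B$ we have $\|\nabla^2F(e)\|\le U^C$. Since $\bar\lambda$ is not centered, $\alpha_1>\mu/(2\delta)\ge1/U$. The first Newton equation gives
$$\delta\le\big(2+\|\nabla^2F(e)\|/\alpha_1\big)r_1,$$
so $r_1\ge\delta U^{-C}$. In case (b) we have $w>r_i^4\ge(r_1/3)^4$, which proves the second assertion.

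Suppose that case (c) occurs at steps $1,\dots,j^*$. In this range $r_j<\eta$, and $r_{j+80}>\sqrt{r_j}$ whenever $j+80\le j^*$. The lower bound on $r_1$ gives $j^*=O(\ell)$.

To bound $j^*$ in terms of $m$, we show that the vectors $q_i=\nabla\Psi(p_i)$ with well separated indices are almost orthogonal. Let $j=i+2$, $j+80\le k\le j^*$ and $h=p_k-y_j$. By (7) and monotonicity,
$$F(p_k)\le F(y_j)+\alpha_j,\qquad F(y_j)\le F(p_i)+\alpha_j.$$
Lemma 6 gives first $\|h\|_{M_j}^2\le C\alpha_j$, and then $F(y_j\pm h)\le F(p_i)+C\alpha_j$. By convexity at $p_i$,
$$|q_i^\top h|\le C\frac{\alpha_j}{\alpha_i}+\|q_i\|\,\|y_j-p_i\|\le\frac{Cr_ir_j}{\delta^2}.$$
A bound of the same form holds for $|q_i^\top(p_k-e)|$. Also $r_k\ge r_{j+80}/3>\sqrt{r_j}/3$. Lemma 1 now gives
$$\frac{|q_i^\top q_k|}{\|q_i\|\|q_k\|}\le C\Big(\frac{r_j}{\delta^2r_k}+r_k\Big)\le\frac{C\sqrt\eta}{\delta^2}<\frac1m .$$

If $j^*>82m$, the normalized vectors $q_1,q_{83},\dots,q_{82m+1}$ would have a strictly diagonally dominant Gram matrix. They would be $m+1$ independent vectors in $\mathbb R^m$. Hence $j^*\le82m$.

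Finally, case (a) adds $O(\log\log(1/\kappa))=O(\min\{m,\ell\})$ steps, by Lemma 3. □

**Lemma 8.** *The returned sets satisfy $\bar\lambda\in\mathcal H$ and $\lambda^\mu\in\mathcal S$. In case (a), $\mathcal H$ misses every cell that contains $\lambda^\mu$. In case (b), each coefficient of the affine function $a$ is at most the corresponding coefficient of $T$ in absolute value.*

*Proof.* Let $y^\mu=\bar\Lambda^{-1}\lambda^\mu$. We use $T(e)=2m$, and the inequality $1+\|y-y'\|\le3T(y)$ for $y>0$ and $\|y'-e\|\le1$.

*Case (a).* Clearly $e\in\mathcal H$. Put $q=\nabla\Psi(\hat y)$, $h=y^\mu-\hat y$ and $X=\|h\|_{\nabla^2F(\hat y)}/\sqrt{\alpha_j}$. From $F(y^\mu)\le F(\hat y)$ and (3),
$$0\ge-q^\top h-\kappa(X+3\|h\|)+\frac{X^2}{2(1+2\|h\|)}.$$
Minimizing over $X$ gives $q^\top h\ge-C\kappa T(y^\mu)$. Lemmas 1, 3 and 5 give $q^\top(\hat y-e)\ge\eta^2/2$ and $\|q\|\le1$.

If $\bar\Lambda y$ shares a cell with $\lambda^\mu$, then $\|y-y^\mu\|\le C\kappa T(y)$ and $T(y^\mu)\le2T(y)$. Hence
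$$q^\top(y-e)\ge\eta^2/2-C\kappa T(y).$$
Since $C\kappa<\eta^2/(4m)$, we obtain $y\notin\mathcal H$.

*Case (b).* We have
$$M_ju=\alpha_i(v-u),\qquad E=\|u\|_{M_j}^2+\alpha_i\|v-u\|^2,\qquad\|u\|,\|v-u\|\le r_j.$$
Thus $\|\nabla a\|\le1/2$ and $|a(0)|\le\|y_j\|/2\le m$. This proves the assertion about the coefficients.

For $i\le k<j$, Lemma 5 gives $r_k/\delta\le3r_j/\delta\le\sqrt{r_j}\le r_i^{1/4}$. Hence $\alpha_j/\alpha_i\le r_i^{20}$. By Lemma 6(2) and $w>r_i^4$,
$$|a(y^\mu)|\le C\sqrt{\alpha_j/\alpha_i}\;T(y^\mu)\le Cr_i^{10}\,T(y^\mu)\le w^2T(y^\mu).$$

Next, $F_i(p_i)\le F_i(y_j+u)$. With (7) and Lemmas 1 and 6(1), this gives
$$\tfrac12\alpha_i\rho_i^2\le F(y_j+u)-F(p_i)+\alpha_i\Psi(y_j+u)\le C(E+\alpha_j).$$
Therefore $a(e)=\frac12\sqrt{E/\alpha_i}\ge r_i/C\ge2mr_i^2\ge wT(e)$. □

#### 4.2.2. Outer iterations

**Lemma 9.** *A cell containing $\lambda^\mu$ is hit $O(m\ell)$ times.*

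*Proof.* By Lemma 8, such a cell $\mathcal C(z)$ is hit only in case (b). By Lemma 7, it suffices to rule out $N=6(m+1)$ hits with the same $w$.

Let $a_k,T_k$ be the affine functions of $\lambda$ at the $k$-th of these hits, and let $\lambda^k\in\mathcal C(z)\cap\mathcal K\cap\mathcal H$ at that time. Put
$$\zeta(\lambda)=(1,\lambda_1/z_1,\dots,\lambda_m/z_m),\qquad\zeta_k=\zeta(\lambda^k)\in[1/2,2]^{m+1}.$$
Define $b_k$ by $b_k^\top\zeta(\lambda)=a_k(\lambda)/T_k(z)$. Lemma 8 and the definitions of $\mathcal H$ and $\mathcal S$ give
$$\|b_k\|\le1,\qquad b_k^\top\zeta_k\ge w/2,\qquad|b_i^\top\zeta_k|\le2w^2\quad(i<k).$$

Let $A_k=I+w^{-4}\sum_{i<k}b_ib_i^\top$. Then $\zeta_k^\top A_k\zeta_k\le4(m+k)$. By the Cauchy–Schwarz inequality and $w\le\eta$,
$$\frac{\det A_{k+1}}{\det A_k}=1+w^{-4}b_k^\top A_k^{-1}b_k\ge\frac1{16w^2(m+k)}\ge\frac1w.$$
Hence
$$w^{-N}\le\det A_{N+1}\le(1+Nw^{-4})^{m+1}\le w^{-5(m+1)},$$
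which is a contradiction. □

**Theorem 1.** *Under (A1)–(A2), Algorithm 1 stops after $O(m^2\ell)$ outer iterations and forms*
$$O\big(m^2\ell\min\{m,\ell\}\big)$$
*Newton systems. Its output is an $\varepsilon$-solution, or else (P1) has no KKT pair of norm at most $R$. When it is alternated with a short-step method, the same conclusion is reached with $O(\min\{\sqrt mL,\ m^2\ell^2,\ m^3\ell\})$ systems.*

*Proof.*

*Step 1: decrease of the total weight.* Initially $\int W\,d\omega=(10\log U)^m$. The halfspace $\mathcal H$ contains the centerpoint, and every cell with $\pi(z)\in\mathcal H$ is hit. Each completed outer iteration therefore multiplies the total weight by at most $1-1/(2m+2)$.

*Step 2: a lower bound on the weight.* By Lemmas 4 and 8, $\lambda^\mu$ always lies in $\mathcal K$. The points $z$ whose cells contain $\lambda^\mu$ form a subset of $\mathcal B$ of measure $(2\kappa)^m$. By Lemma 9, after $t$ completed iterations,
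$$(2\kappa)^m\,2^{-O(m\ell)}\le\Big(1-\frac1{2m+2}\Big)^t(10\log U)^m.$$
Thus $t=O(m^2\ell)$. Lemmas 7 and 4(1) give the first two assertions.

*Step 3: the short-step method.* This part is classical [14]. Let
$$G_t=t\Big(-\theta_\mu+\frac\mu2\|\lambda\|^2\Big)-\sum_i\log\lambda_i-\sum_i\log(U^2-\lambda_i).$$
By (4), $\frac94G_t$ is standard self-concordant, so Lemma 3 holds for $G_t$. At $\lambda=U^2e/2$ and $t=U^{-C}$, its proximity is at most $1/20$.

The gradient of the logarithmic part has dual local norm at most $\sqrt{2m}$. Multiplying $t$ by at most $1+1/(50\sqrt m)$ therefore leaves the proximity below $1/10$, and one Newton step restores it. We reach $t=1/\mu$ in $O(\sqrt mL)$ steps.

The minimizer of $G_{1/\mu}$ satisfies
$$\lambda_is_i=\mu-\frac{\mu\lambda_i}{U^2-\lambda_i}.$$
By Lemma 4(2), it has $\|\Lambda s-\mu e\|\le\mu/(U-1)\le\mu/4$. The map $\lambda\mapsto\Lambda s(\lambda)$ is $U^C$-Lipschitz on the domain, and $\nabla^2G_t\succeq U^{-4}I$. Hence $O(\ell)$ further Newton steps produce a centered point. We let the two methods form systems in turn and stop when either finishes. □

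### 4.3. Work between Newton systems

We count arithmetic operations, comparisons, square roots, exponentials, logarithms and uniform random numbers at unit cost. Following [5], we replace the centerpoint by that of a random sample.

**Theorem 2.** *Under (A1)–(A2), a randomized version of Algorithm 1 has the same output guarantee. In expectation it forms $O(m^2\ell\min\{m,\ell\})$ Newton systems and performs $(2m\ell)^{O(m^2)}$ other operations.*

*Proof.* Consider the first $O(m^2\ell)$ outer iterations.

*Step 1: representation of $W$.* The condition $\lambda\in\mathcal C(z)$ is linear in $(\lambda,z)$. Eliminating $\lambda$ by Farkas' lemma involves combinations of at most $m+1$ inequalities. Thus the set of $z$ whose cells meet $\mathcal K$, or $\mathcal K\cap\mathcal H$, is described by $(2m\ell)^{O(m)}$ linear inequalities. Triangulating the arrangement of all these hyperplanes takes $(2m\ell)^{O(m^2)}$ operations, and $W$ is constant inside each simplex.

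*Step 2: sampling.* On a simplex with vertices $v_0,\dots,v_m$, write
$$z=\frac{\sum_j\exp(u_j)v_j}{\sum_j\exp(u_j)},\qquad u_0=0.$$
The density of $\omega$ in the variables $u_1,\dots,u_m$ is $m!$ times the volume of the simplex times $\exp\varphi(u)$, where
$$\varphi(u)=\sum_ju_j-\log\sum_j\exp(u_j)-\sum_{i=1}^m\log\sum_j\exp(u_j)v_{ji}.$$
This function is concave and $O(m)$-Lipschitz, and $\varphi(u)\le\varphi(0)+O(mL)-\|u\|_\infty$.

The ellipsoid method [7, Chapter 4] finds a point $u^0$ with $\varphi(u^0)\ge\max\varphi-1$. It also rounds the set $S=\{\varphi\ge\varphi(u^0)-1\}$. This gives an ellipsoid $\mathcal E\supset S-u^0$, centered at the origin, with $\operatorname{vol}\mathcal E\le(2m)^{O(m)}\operatorname{vol}S$. Both tasks take a number of operations polynomial in $m$ and $\ell$.

Let $\|\cdot\|_{\mathcal E}$ be the norm with unit ball $\mathcal E$. By concavity,
$$\varphi(u)\le\varphi(u^0)+2-\|u-u^0\|_{\mathcal E}.$$
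The exponential of the right side can be sampled directly. Its integral is known and is at most $(2m)^{O(m)}\int\exp\varphi$. Rejection sampling from the mixture of these envelopes gives an exact sample from the normalized measure $W\,d\omega$ in $(2m)^{O(m)}$ expected trials.

*Step 3: the query point.* Draw $Cm^4$ samples, apply $\pi$, and find a centerpoint of the resulting points by enumeration. This takes $(2m\ell)^{O(m^2)}$ operations. By the Vapnik–Chervonenkis inequality [21], with probability at least $1/2$ the empirical and true probabilities of all halfspaces differ by at most $1/(2m+2)$. In that event the total weight is multiplied by at most $1-1/(4m+4)$.

Lemmas 5–9 hold for any query points in $\mathcal B$. The proof of Theorem 1 therefore shows that the method stops within $O(m^2\ell)$ iterations with probability at least $1/2$. If it has not stopped, we restart it. □

Table 1 summarizes the bounds. Those in the first two rows have their own initialization assumptions.

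**Table 1.** Number of Newton systems for convex *QCQP*.

| Result | Bound | Order in $\varepsilon$ for fixed $m,R$ |
|---|---|---|
| Logarithmic barrier [14] | $O(\sqrt m\,L)$ | $\log(1/\varepsilon)$ |
| Matrix Lee–Sidford barrier [20] | $\tilde O(\sqrt n\,L)$ | $\log(1/\varepsilon)$, for fixed $n$ |
| Stated in [19], see Example 1 | $O(\sqrt{mL})$ | $\sqrt{\log(1/\varepsilon)}$ |
| Theorem 1 | $O(m^2\ell\min\{m,\ell\})$ | $\log\log(1/\varepsilon)$ |
| Theorem 3 (deterministic dual methods, high accuracy, $R=2$) | $\Omega(m^2\ell/\log(2m))$ | $\log\log(1/\varepsilon)$ |

## 5. Worst-case examples and performance analysis

The examples in this section are analytical. No numerical experiments are reported.

**Example 1.** Minimize $x^2/2$ subject to $-x\le0$, starting from $x=\lambda=s=1$. Both residuals vanish. For any target $\mu\ge0$, the Newton system of [19] gives
$$\Delta x=\Delta\lambda=\Delta s=\frac{\mu-x^2}{2x}.$$
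A step of length at most one preserves $x=\lambda=s$ and at most halves this value. Reaching $\lambda s\le\varepsilon$ therefore takes at least $\frac12\log_2(1/\varepsilon)$ steps, whatever the kernel and the update rule.

We now turn to a whole class of methods. Fix any $\mu\in[0,\varepsilon]$. A *dual Newton method* chooses queries $\lambda^1,\lambda^2,\ldots\ge0$. Each query may depend in any way on $m,R,\varepsilon$ and on the values, gradients and Hessians of $\theta_\mu$ at the earlier queries. Query $t$ *succeeds* if $(x(\lambda^t),\lambda^t,s)$ is an $\varepsilon$-solution for some $s$. The methods of Theorem 1 are of this kind.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $m\ge1$ and $\log(1/\varepsilon)\ge(2m)^{C_1}$. Every deterministic dual Newton method needs*
$$\Omega\Big(\frac{m^2\log\log(1/\varepsilon)}{\log(2m)}\Big)$$
*queries on some instance satisfying (A1)–(A2) with $R=2$. The instance has a strongly convex objective, a Slater point and a KKT pair of norm at most $2$.*

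*Proof.* The adversary reveals the optimal multipliers one at a time. To locate the next one, the method has to carry out a search in every remaining coordinate, and these searches start afresh in each phase.

The notation is local to this proof. For an integer $k\ge1$ and a large absolute constant $C_0$, put
$$N=km(m+1)/2,\qquad B=C_0N^5,\qquad W=(16m)^kB(N+1).$$
Constants $C$ do not depend on $C_0$. We first build an unscaled function $\phi$ that plays the role of $-\theta_\mu$, and we rescale it in Step 6. We use the coordinates $y_i=1+\lambda_i$ and $z_i=\log y_i$.

A *corner* is a pair $(u,v)$ of real numbers attached to an index $i$. It defines
$$\gamma(y_i)=\frac{\exp(v-\frac32u)}{\sqrt{y_i+\exp u}},\qquad\chi(z_i)=v+\min\{2(z_i-u),\tfrac32(z_i-u)\}.$$
Then $\gamma(0)=\exp(v-2u)$, and $y_i^2\gamma(y_i)$ is within a factor $\sqrt2$ of $\exp\chi(z_i)$.

*Step 1: placing the corners.* Initially all indices are *open*, $P=20mW$, $p_i=4mW$ and $w_i=W$. A phase with $m'$ open indices lasts $km'$ queries. At query $t$, with coordinates $z^t$, the adversary does the following.

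- Among the open indices with $z_i^t-p_i\ge w_i/(2m)$, it picks one, say $j$, with the largest $z_j^t-p_j$. It sets $V_t=P+\frac32(z_j^t-p_j)$ and gives $j$ the corner $(z_j^t,V_t)$. It then increases $p_j$ by $B$ and divides $w_j$ by $8m$. If there is no such index, it sets $V_t=P$.
- For every other open index $i$, it increases $p_i$ by $B+w_i/(2m)$ and multiplies $w_i$ by $1-1/(2m)$.

At the end of the phase, some open index $i$ has received at most $k$ corners during that phase. For this index,
$$w_i\ge W(16m)^{-k}=B(N+1).$$
The adversary *closes* $i$, sets $a_i=\exp p_i$, and gives it the *closing corner* $(p_i,P)$. If open indices remain, it decreases $P$ by $6W$, decreases their $p_i$ by $4W$, and resets their $w_i$ to $W$.

There are $N$ queries in all. Throughout, $0\le p_i\le6mW$ and $14mW\le P\le20mW$. After $t$ queries, every open index $i$ satisfies
$$P+\tfrac32(z_i^\tau-p_i)\le V_\tau-B\qquad(\tau\le t), \tag{8}$$
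$$v-2u\le P-2(p_i+w_i-Bt)\qquad\text{for each of its corners}. \tag{9}$$

To check (8) for a new query, note that before the update either $z_i^t-p_i\le z_j^t-p_j$ or $z_i^t-p_i<w_i/(2m)$. For older queries, use that $P-\frac32p_i$ never increases.

To check (9), note that a new corner has $v-2u\le P-2(p_j+w_j/(8m))$, in terms of the values before the update. The right side of (9) never decreases, either at a query or at a change of phase.

When a corner is created, it satisfies $\chi(z_i)\le P+\frac32(z_i-p_i)$. Hence (8) gives
$$\chi(z_i^t)\le V_t-B\quad\text{for every corner created after query }t. \tag{10}$$
If $P$ is the level at which $i$ is closed, then (9) gives
$$a_i^2\gamma(0)\le\exp(P-2B) \tag{11}$$
for all corners of $i$ other than the closing one. For the closing corner, $a_i^2\gamma(0)=\exp P$.

*Step 2: the answers.* Let $P_t$ be the level at query $t$, and put
$$\Pi=\prod_iy_i^{-1/(4m)},\qquad S_i=(y_i-a_i)^2\sum_{\text{corners of }i}\gamma(y_i).$$
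Let $A_t$ be $\exp P_t$ plus the sum of $y_i^2\gamma(y_i)$ over the corners of open indices that exist at query $t$, including the new one. Define
$$\phi_t=\Pi\cdot\Big(A_t+\sum_{i\text{ closed before query }t}S_i\Big).$$
This function is known to the adversary at time $t$.

Nearby queries must receive consistent answers, so we arrange the queries in groups. Query $t$ joins the group of an earlier query $\tau$ if $\|z^t-z^\tau\|_\infty<4^{-t}$. Otherwise it becomes the *leader* of a new group. By induction, queries in different groups are at least $4^{-N}$ apart, and each query is within $1/12$ of its leader.

A query whose leader is $t$ is answered with the value, gradient and Hessian of $\phi_t$.

*Step 3: the answers are close to one function.* Fix a leader $t$ and work on the complex polydisc $\|z-z^t\|_\infty\le1/2$. Put $\bar A=A_t(z^t)$, so that $2\bar A\ge\exp V_t\ge\exp P_t$.

On the polydisc, every corner satisfies $|\gamma|\le\gamma(0)$ and $|\arg(y_i^2\gamma)|\le1$. Also $|y_i^2\gamma|$ is within a factor $C$ of $\exp\chi(z_i^t)$. In particular, $\operatorname{Re}A_t\ge\bar A/C$.

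For each present or future corner of an index that is open at time $t$, expand
$$(y_i-a_i)^2\gamma=y_i^2\gamma-2a_iy_i\gamma+a_i^2\gamma.$$

- The first term either belongs to $A_t$ or, by (10), has modulus at most $C\exp(-B)\bar A$.
- The last term has modulus at most $C\exp(-2B)\bar A$, by (11) and the decrease of $P$ between phases. The only exception is the closing corner of the current phase. There it equals $\exp(P_t)(1+y_i/a_i)^{-1/2}$, which differs from $\exp P_t$ by at most
$$C\exp(P_t)\min\{1,|y_i|/a_i\}\le C\exp\big((P_t+\chi(z_i^t))/2\big)\le C\exp(-B/2)\bar A.$$
- The modulus of the middle term is twice the geometric mean of the other two moduli. Both are at most $C\bar A$, and one is at most $C\exp(-B)\bar A$.

There are at most $2N$ corners. Consequently
$$\Theta_t=\frac{A_t}{\sum_{i\text{ open at }t}S_i}-1$$
is holomorphic on the polydisc, with $|\Theta_t|\le CN\exp(-B/2)$.

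*Step 4: exact interpolation.* For a finite sum $\sum_\tau b_\tau\exp(\mathrm i\,\tau^\top z)$ with real frequencies $\tau$, call $\sum|b_\tau|$ its *size* and $\max\|\tau\|_1$ its *degree*. For products, size is submultiplicative and degree is subadditive.

In the variables $\xi_l=\sin(z_l-z_l^t)$, the function $\Theta_t$ is holomorphic for $\|\xi\|_\infty\le1/3$. The members of the group have $\|\xi\|_\infty\le1/12$. Let $D_t$ be the tensor-product Hermite interpolant of $\Theta_t$ whose nodes in each variable are the coordinates of the members, each taken three times. It agrees with $\Theta_t$ to second order at every member.

Cauchy's formula bounds the divided differences by $4^{3mN}\max|\Theta_t|$. By Newton's form of the interpolant, $D_t$ has degree at most $3mN$ and size at most $\exp(CmN-B/2)$.

Next take a member $z'$ and a query $z''$ outside the group. Choose $l$ with $|z'_l-z''_l|\ge4^{-N}$, and let $\sigma=\min\{1,1/|z'_l-z''_l|\}$. The function
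$$\frac{\sin(\sigma(z_l-z''_l))}{\sin(\sigma(z'_l-z''_l))}$$
equals $1$ at $z'$ and $0$ at $z''$, and has size at most $2\cdot4^N$. Let $X_{z'}$ be the product of the cubes of these functions over all $z''$, and put
$$E_t=1-\prod_{z'}(1-X_{z'})^3.$$
To second order, $E_t$ equals $1$ at the members and $0$ at all other queries. Its degree is at most $9N^2$ and its size is at most $\exp(CN^3)$.

Let $\Delta_i$ be the sum of $E_tD_t$ over the leaders $t$ at which $i$ is open. It is real for real $z$, has degree at most $12N^2$, and has size at most $\exp(CN^3-B/2)\le1/2$. The function
$$\phi=\Pi\sum_i(1+\Delta_i)S_i$$
reproduces all $N$ answers exactly.

*Step 5: realization by a QCQP.* We use the Dirichlet integral [3]. Let $l_q>0$, and let $\beta_q$ be complex numbers with positive real parts and sum $1$. Then
$$\prod_ql_q^{-\beta_q}=\int_{\text{simplex}}\ \prod_q\frac{t_q^{\beta_q-1}}{\Gamma(\beta_q)}\ \frac{dt}{\sum_qt_ql_q}.$$
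For a corner of index $i$, apply this to the $m+2$ affine functions
$$1,\quad y_1,\dots,y_m,\quad\frac{y_i+\exp u}{1+\exp u},$$
with exponents $\frac14,\frac1{4m},\dots,\frac1{4m},\frac12$. This writes $\Pi\gamma$ as a positive mixture of functions $1/(1+b^\top\lambda)$ with $b\in[0,1]^m$.

Multiplication by $\exp(\mathrm i\,\tau^\top z)$ changes only the imaginary parts of the exponents. The exponent of the constant function $1$ is adjusted to preserve their sum. For real $\beta>0$ and real $s$,
$$\Big|\frac{\Gamma(\beta)}{\Gamma(\beta+\mathrm is)}\Big|^2=\prod_{q\ge0}\Big(1+\frac{s^2}{(\beta+q)^2}\Big)\le\exp\big(s^2(\beta^{-2}+2)\big).$$
For $\|\tau\|_1\le12N^2$, the modulus of the mixing density therefore grows by at most $\exp(Cm^2N^4)\le\exp(CN^5)$.

If $C_0$ is large, the density of $\Pi\gamma\Delta_i$ is at most half that of $\Pi\gamma$ in modulus. Taking real parts, and writing $\lambda_i^\star=a_i-1\ge0$, we obtain
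$$\phi(\lambda)=\sum_i\int\frac{(\lambda_i-\lambda_i^\star)^2}{1+b^\top\lambda}\,d\sigma_i(b)$$
with positive measures $\sigma_i$ on $[0,1]^m$. Evaluating each mixture at $\lambda=0$ and using (11) bounds its mass by $4N\exp(20mW)$.

By Carathéodory's theorem, we may replace each $\sigma_i$ by a finitely supported measure without changing its mass or any of the $N$ answers. For each atom $b$ of $\sigma_i$, of mass $\sigma$, introduce a primal variable $\xi$ and add to the Lagrangian
$$\tfrac12(1+b^\top\lambda)\,\xi^2-\sqrt{2\sigma}\,(\lambda_i-\lambda_i^\star)\,\xi.$$
The sum $\mathcal L$ is the Lagrangian of a convex *QCQP* with $Q_0=I$ and $\|Q_i\|\le1$. Its negated dual function reproduces the answers and vanishes at $\lambda^\star$. The pair $(0,\lambda^\star)$ is a *KKT* pair. A small positive multiple of the vector of ones is a Slater point.

*Step 6: no query succeeds.* Consider any of the $N$ queries. Let $Y=\max_iy_i$ and $A=\exp(6mW)\ge\max_ia_i$, and note that $\Pi\ge Y^{-1/4}$.

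If $Y\le2A$, the constant term of $A_t$ gives $\phi\ge\exp(12mW)$. If $Y>2A$, the closing corner of the largest coordinate gives $\phi\ge\exp(5mW)Y^{5/4}/12$. Since $\|\lambda-\lambda^\star\|\le\sqrt m\max\{Y,A\}$, in both cases
$$\phi(\lambda)>1+\|\lambda-\lambda^\star\|. \tag{12}$$

Put $K=\exp(20mW)$ and suppose $\varepsilon\le K^{-3}$. The final instance has the Lagrangian
$$K^{-3}\mathcal L(Kx,K\lambda)-\tfrac\mu2\|x\|^2.$$
Its objective is strongly convex, and it keeps a Slater point. Its data and its *KKT* pair $(0,\lambda^\star/K)$ have norm at most $2$. As $K$ is known in advance, the adversary applies Steps 1 and 2 to the points $K\lambda^t$ and rescales the answers accordingly.

If a query $\lambda$ succeeded, convexity, (1) and $\theta_\mu(\lambda^\star/K)=0$ would give
$$K^{-3}\phi(K\lambda)=-\theta_\mu(\lambda)\le-g(x(\lambda))^\top(\lambda-\lambda^\star/K)\le\varepsilon\big(1+\|\lambda-\lambda^\star/K\|\big).$$
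This contradicts (12), so more than $N$ queries are needed.

Finally, $3\log K=60mW\le(2m)^{C_1k}$ for an absolute constant $C_1$. We may therefore take
$$k=\Big\lfloor\frac{\log\log(1/\varepsilon)}{C_1\log(2m)}\Big\rfloor\ge1,$$
and $N\ge km^2/2$ gives the theorem. □

**Remark 1.** For fixed $m$ and $R$, the worst-case complexity of deterministic dual Newton methods is $\Theta(\log\log(1/\varepsilon))$. When $R=2$ and $\log(1/\varepsilon)$ is a sufficiently large fixed power of $2m$, it lies between $\Omega(m^2)$ and $O(m^2\log^2(2m))$. In particular, no bound of the form $m^{2-c}\ell^{O(1)}$ with $c>0$ holds in this class. Theorem 3 does not cover randomized methods, or methods that read the primal vectors or the matrices directly.

## 6. Conclusion

A convex *QCQP* with bounded data and a bounded *KKT* pair can be solved with a number of Newton systems that is polynomial in $m$ and doubly logarithmic in the accuracy. No feasible starting point or nondegeneracy assumption is needed. For deterministic dual Newton methods at high accuracy, the upper and lower bounds differ by a factor $O(\min\{m,\ell\}\log(2m))$.

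The method is of theoretical interest, since choosing its query points takes work exponential in $m$. Reducing this work, closing the remaining gap, and extending the lower bound to randomized and general primal–dual methods are left for future study.
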